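# Propagation of chaos without scaling of the synaptic weights in networks of Hodgkin–Huxley and FitzHugh–Nagumo neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the noisy networks with sign-preserving chemical synapses of [2, 5], with the usual mean-field weights replaced by an arbitrary nonnegative matrix, either deterministic or with independent rows. We work on a bounded time interval and assume that the synaptic variables start away from zero. We bound the Wasserstein distance between the network and a system of independent neurons by collision probabilities of random walks on the normalized matrix, with a constant that does not depend on the weights. If each row is exchangeable within populations, the squared distance for $k$ neurons is $O(k^2/N_{\min})$, where $N_{\min}$ is the size of the smallest population. This holds uniformly over all laws of the weights: dense or sparse, weak or strong, with or without moments. For such rows, identically distributed in each population, and a fixed law of the temporal fluctuations, we determine all the limit equations. We also show that fast Cox–Ingersoll–Ross fluctuations produce jumps in the limit, rather than white noise.

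## 1 Introduction

Baladron, Fasoli, Faugeras and Touboul [2] proposed a mean-field description of networks of noisy neurons coupled by chemical synapses. Bossy, Faugeras and Talay [5] gave it a rigorous basis, and Bossy, Fontbona and Olivero [6] extended it for Hodgkin–Huxley neurons. In these works a neuron receives the same weight $1/N_\gamma$ from each of the $N_\gamma$ neurons of a population $\gamma$.

Real synapses are far from this regime. Connections are sparse and their strengths are very broadly distributed [22]. In cultured networks the strength decreases like the inverse square root of the number of inputs [3], so the total input diverges with that number.

The known extensions of the theory treat different regimes separately. Weighted graphs with many weak inputs are studied in [9, 11, 15], and sparse graphs in [14, 18]. These results rely on a normalization of the interaction or on a fixed coupling strength. For diverging coupling, a high-conductance state is predicted in [16], and Quiñinao and Touboul [20] state convergence to a balanced regime as a conjecture, which they support with a one-dimensional result.

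We show that, for conductance-based synapses, propagation of chaos requires no scaling of the weights. Let $K_{ij}\geq0$ be the weight from neuron $j$ to neuron $i$, and suppose that the rows of $K$ are independent. We work on a bounded time interval under Hypothesis 2.1, which requires in particular that the synaptic variables start away from zero. We obtain two results.

First, Theorem 4.4 compares the network with a closed system of independent neurons. In the Wasserstein distance over $L^2(0,T)$, the squared error for $k$ neurons is at most
$$
Ck^2\,\max_{i,j}\ \mathbb E\Big[\frac{K_{ij}}{\sum_{l\text{ in the population of }j}K_{il}}\Big],
$$
where $C$ does not depend on $K$. If each row is exchangeable within populations, the maximum is at most $1/N_{\min}$, whatever the law of the weights. To our knowledge, no earlier estimate covers dense, sparse, heavy-tailed and diverging weights together.

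Second, Theorem 5.1 and Corollary 5.2 identify the limits. For exchangeable rows that are identically distributed in each population, and a fixed law of the temporal fluctuations, the limits are indexed by probability laws on an explicit compact space. The equation of [5] is one member of this family, and the balanced state is another.

Several ideas come from earlier work. It is observed in [5] that positive conductances make the synaptic current mean reverting. We use this to obtain a Lipschitz estimate that is uniform in the conductances. The closed system is the dynamical cavity equation for directed networks, which goes back to Derrida, Gardner and Zippelius [10]. We remove feedback with a tree of self-avoiding walks, as Weitz [23] did for spin systems. We remove the dependence between inputs by combining Chatterjee's resampling identity [8] with the comparison between Wasserstein and Zolotarev distances, due to Rio [21] on the line and to Bołbotowski and Bouchitté [4] in its sharp multidimensional form.

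## 2 The models

There are $\bar p$ populations, with labels in a set $\mathcal P$. Neuron $i\in\{1,\dots,N\}$ belongs to population $p(i)$. Population $\gamma$ has $N_\gamma$ neurons, and $N_{\min}=\min_\gamma N_\gamma$. The horizon $T$ is fixed.

The state of neuron $i$ is $X^i=(V^i,q^i,y^i)$. Here $V^i$ is the membrane potential and $y^i\in[0,1]$ is the synaptic variable. We have $q=(n,m,h)\in[0,1]^3$ in the Hodgkin–Huxley case and $q=w\in\mathbb R$ in the FitzHugh–Nagumo case.

### 2.1 The $N$-neuron model

For $p(i)=\alpha$,
$$
dV^i_t=F_\alpha(V^i_t,q^i_t)\,dt-\sum_{\gamma\in\mathcal P}(V^i_t-\overline V^{\alpha\gamma})\,J^{i\gamma}_t\sum_{p(j)=\gamma}K_{ij}\,y^j_t\,dt+\sigma_\alpha\,dW^i_t. \tag{2.1}
$$
The recovery variable satisfies $dw^i_t=c_\alpha(V^i_t+a_\alpha-b_\alpha w^i_t)\,dt$. Each of $x=n,m,h,y$ satisfies
$$
dx^i_t=\big(\rho_x(V^i_t)(1-x^i_t)-\zeta_x(V^i_t)x^i_t\big)dt+\chi(x^i_t)\sqrt{\rho_x(V^i_t)(1-x^i_t)+\zeta_x(V^i_t)x^i_t}\;dB^{i,x}_t, \tag{2.2}
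$$
where $\rho_y=a_r^\alpha S_\alpha$ and $\zeta_y=a_d^\alpha$. We write $z=(q,y)$.

The nonnegative process $J^{i\gamma}$ describes the temporal fluctuations of the maximal conductance. The sign-preserving model of [2, 5] is the case where $K_{ij}=1/N_{p(j)}$ and $J^{i\gamma}$ is a Cox–Ingersoll–Ross process.

We separate the size of the input from its composition by setting
$$
G^{i\gamma}_t=J^{i\gamma}_t\sum_{p(j)=\gamma}K_{ij},\qquad P_{ij}=\frac{K_{ij}}{\sum_{p(l)=p(j)}K_{il}},\qquad u^{i\gamma}_t=\sum_{p(j)=\gamma}P_{ij}\,y^j_t. \tag{2.3}
$$
If $i$ receives nothing from population $\gamma$, we set $P_{ij}=0$ on that population and $u^{i\gamma}=1$. Dropping the index $i$, equation (2.1) reads
$$
dV_t=F_\alpha(V_t,q_t)\,dt-\sum_\gamma G^\gamma_tu^\gamma_t\,(V_t-\overline V^{\alpha\gamma})\,dt+\sigma_\alpha\,dW_t. \tag{2.4}
$$
The solution $X=(V,z)$ of (2.4), coupled with the equations for $z$, is called the *response* to the conductance $G$ and the input $u$.

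### 2.2 The mean-field model

Let $\nu=(\nu^j)_{j\le N}$ be laws of continuous paths with values in $[0,1]$. Draw independent paths $Y^j\sim\nu^j$, independently of the weights, initial condition and noises of neuron $i$. Let $\Psi_i(\nu)$ be the law of the response of neuron $i$ when $Y^j$ replaces $y^j$ in (2.3), and let $\Phi_i(\nu)$ be its $y$-marginal. The mean-field system is
$$
\nu^i=\Phi_i(\nu),\qquad \mu^i=\Psi_i(\nu),\qquad 1\leq i\leq N. \tag{2.5}
$$
If the law of $(K_{i\cdot},J^i)$ depends only on $p(i)$, this reduces to one equation per population.

### 2.3 Hypotheses

**Hypothesis 2.1.**

**(i) Channels and synapses.** The function $\chi$ is Lipschitz, with compact support in $(0,1)$. For $x=n,m,h$, the rates $\rho_x,\zeta_x$ are Lipschitz and lie between two positive constants. Each $S_\alpha$ is positive, bounded and Lipschitz, and $a_r^\alpha,a_d^\alpha>0$.

**(ii) Membrane.** We have $\sigma_\alpha\geq0$. Each $F_\alpha$ is locally Lipschitz, and on the state space
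$$
(F_\alpha(v,q)-F_\alpha(v',q))(v-v')\leq L(v-v')^2,\qquad |F_\alpha(v,q)-F_\alpha(v,q')|\leq L(1+|v|)|q-q'|.
$$

**(iii) Initial conditions.** The law of $X^i_0$ depends only on $p(i)$ and has exponential moments of all orders. There is a constant $y_*>0$ such that $y^i_0\geq y_*$.

**(iv) Weights and noises.** The $K_{ij}$ are finite and nonnegative. The $J^{i\gamma}$ are continuous and nonnegative. The data
$$
\xi_i=\big((K_{i\cdot},J^i),\,X^i_0,\,W^i,\,B^i\big),\qquad 1\le i\le N,
$$
are independent, and so are the four components of each $\xi_i$. The processes $W^i$ and $B^i$ are standard Brownian motions.

**Remark 2.2.** Condition (ii) holds for $F=v-v^3/3-w$. It also holds for the Hodgkin–Huxley current
$$
F=I-g_L(v-V_L)-g_Kn^4(v-V_K)-g_{Na}m^3h(v-V_{Na}).
$$
Condition (iv) contains no moment assumption, and it allows any deterministic nonnegative matrix $K$.

Throughout, $C$ denotes constants that depend only on $T$, $\bar p$, the coefficients of the neurons and their initial laws. **They never depend on $N$ or on the laws of $K$ and $J$.** We write $\mathbb W_2$ for the quadratic Wasserstein distance. Unless another norm is specified, paths are regarded as elements of $L^2(0,T)$, and tuples of paths as elements of the Hilbert sum.

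## 3 Decoupling sums in a Hilbert space

The input (2.3) is a sum of dependent paths, and its coefficients may have very different sizes. This section gives a general way to replace the terms of such a sum by independent ones, without separating large terms from small ones.

Let $\xi=(\xi_1,\dots,\xi_N)$ have independent coordinates, and let $\xi'$ be an independent copy. Let $\xi^{(k)}$ be $\xi$ with $\xi_k$ replaced by $\xi_k'$, and let $\xi^{[k]}=(\xi'_1,\dots,\xi'_k,\xi_{k+1},\dots,\xi_N)$. For a function $Y$ of $\xi$, put
$$
\Delta_kY=Y(\xi)-Y(\xi^{(k)}),\qquad \Delta_k'Y=Y(\xi^{[k-1]})-Y(\xi^{[k]}).
$$

**Proposition 3.1.** *Let $Y_1,\dots,Y_n$ be square integrable functions of $\xi$ with values in a separable Hilbert space. Let $\widetilde Y_1,\dots,\widetilde Y_n$ be independent, with the same marginal laws. Then*
$$
\mathbb W_2^2\Big(\mathrm{Law}\sum_jY_j,\ \mathrm{Law}\sum_j\widetilde Y_j\Big)\leq2\sum_{j<l}\sum_{k}\mathbb E\big[\,|\Delta_kY_j|\,|\Delta'_kY_l|\,\big]. \tag{3.1}
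$$

*Proof.* By Kantorovich duality, it suffices to bound $\mathbb E\psi(\sum Y_j)-\mathbb E\varphi(\sum\widetilde Y_j)$ for bounded continuous functions satisfying $\psi(y)-\varphi(x)\leq|x-y|^2$.

We first insert a regular function between $\psi$ and $\varphi$, using a convex envelope as in [13]. Set
$$
a(z)=\inf_x\{\varphi(x)+2|x-z|^2\},
$$
let $H$ be the convex envelope of $a+2|\cdot|^2$, and let $h=H-2|\cdot|^2$. Since $|x-y|^2\le 2|x-z|^2+2|y-z|^2$, each affine function
$$
z\mapsto\psi(y)-2|y-z|^2+2|z|^2
$$
lies below $a+2|\cdot|^2$, and hence below $H$. Taking $y=z$ gives $\psi\leq h\leq a\leq\varphi$. In particular $H$ is locally bounded, and therefore continuous.

The symmetric second differences of $a+2|\cdot|^2$ with step $e$ are at most $8|e|^2$. Translate all the points of a convex combination by $\pm e$ and take the infimum over such combinations. This gives
$$
0\leq H(z+e)+H(z-e)-2H(z)\leq8|e|^2 .
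$$
The second differences of $h$ are thus bounded in absolute value by $4|e|^2$. Restricting $h$ to a plane and mollifying, we deduce
$$
|h(z+x+y)-h(z+x)-h(z+y)+h(z)|\leq4|x||y|. \tag{3.2}
$$

It remains to bound $\mathbb Eh(\sum Y_j)-\mathbb Eh(\sum\widetilde Y_j)$. We replace $Y_j$ by $\widetilde Y_j$ for $j=1,\dots,n$ in turn, taking the $\widetilde Y_j$ independent of $(\xi,\xi')$. At stage $j$, condition on $\sum_{l<j}\widetilde Y_l$ and absorb this translation into $h$. With $U=\sum_{l>j}Y_l$, the change in expectation is
$$
\mathbb E\big[h(Y_j(\xi)+U(\xi))-h(Y_j(\xi)+U(\xi'))\big]
=\sum_k\mathbb E\big[h(Y_j(\xi)+U(\xi^{[k-1]}))-h(Y_j(\xi)+U(\xi^{[k]}))\big].
$$
Exchanging $\xi_k$ and $\xi_k'$ preserves the joint law. It turns $\xi$ into $\xi^{(k)}$ and interchanges $\xi^{[k-1]}$ and $\xi^{[k]}$. Averaging the $k$-th term with its exchanged version gives half of a mixed difference of the form (3.2). That term is therefore at most $2\,\mathbb E|\Delta_kY_j||\Delta'_kU|$. Summing over $k$ and $j$ proves (3.1). ∎

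## 4 The models are well-posed and propagate chaos at every synaptic strength

Hypothesis 2.1 is in force from now on.

### Well-posedness and stability of the $N$-neuron model

**Proposition 4.1.** *The network has a pathwise unique solution on $[0,T]$. So does the single-neuron equation, for any continuous adapted input with values in $[0,1]^{\mathcal P}$. In both cases the proportions stay in $[0,1]$. There is a constant $\underline y>0$, independent of $N$, $K$ and $J$, such that each neuron satisfies*
$$
\inf_{t\le T}y_t\geq\underline y,\qquad \sup_{t\leq T}|X_t|\leq R:=C\Big(1+|X_0|+\sup_{t\leq T}|W_t|\Big). \tag{4.1}
$$

*Proof.* On the support of $\chi$, the arguments of the square roots in (2.2) are bounded away from zero. The coefficients of the equation for $z$ are therefore globally Lipschitz on the state space. Conditionally on $(K,J)$, existence and uniqueness up to explosion are classical. Near $0$ and $1$ the noise in (2.2) vanishes and the drift points inward, so the proportions stay in $[0,1]$; see [5, Section 3].

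Choose $\delta>0$ such that $\chi=0$ on $[0,\delta]$. While $y<\delta$ we have $\dot y\geq-a_d^\alpha y$. Hence we may take $\underline y=(y_*\wedge\delta)\exp(-T\max_\alpha a_d^\alpha)$.

Let $U=V-\sigma_\alpha W$ and $\varrho=\sigma_\alpha\sup_t|W_t|+\max_\gamma|\overline V^{\alpha\gamma}|$. Where $|U|>\varrho$, the numbers $V$ and $V-\overline V^{\alpha\gamma}$ all have the sign of $U$. The synaptic term then decreases $|U|$, so
$$
\tfrac{d}{dt}|U|\leq \operatorname{sign}(V)F_\alpha(V,q)\leq C(1+|V|+|q|).
$$
Apply Gronwall's lemma to $|U|\vee\varrho$, adding $|w|$ in the FitzHugh–Nagumo case. This proves (4.1) and excludes explosion. ∎

From now on, all inputs take values in $[\underline y,1]^{\mathcal P}$. For a path $x=(v,z)$ and a conductance $G$, put
$$
\|x\|_t^2=\int_0^t|v_s|^2ds+\sup_{s\leq t}|z_s|^2,\qquad g_s=\underline y\sum_\gamma G^\gamma_s,\qquad k_t(ds)=\mathbf 1_{s\le t}\,g_s\,e^{-\int_s^tg_r\,dr}\,ds .
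$$
The measure $k_t$ has mass at most one, however large $G$ is.

**Proposition 4.2.** *Let $X,X'$ be the responses to two inputs $u,u'$, with the same $(G,X_0,W,B)$. Suppose that the inputs are adapted to a filtration in which $B$ is a Brownian motion, and that $(G,X_0,W)$ is measurable for its initial $\sigma$-field $\mathcal H$. Then*
$$
\mathbb E\big[\|X-X'\|_t^2\,\big|\,\mathcal H\big]\leq\Lambda^2\int_0^t\!\!\int\mathbb E\big[|u_s-u'_s|^2\,\big|\,\mathcal H\big]\,k_r(ds)\,dr,\qquad\Lambda:=Ce^{CR}. \tag{4.2}
$$

*Proof.* Write $\delta$ for differences. The path $\delta V$ is absolutely continuous. The difference of the synaptic terms is
$$
-\sum_\gamma G^\gamma u^\gamma\,\delta V-\sum_\gamma G^\gamma\,\delta u^\gamma\,(V'-\overline V^{\alpha\gamma}).
$$
Hypothesis 2.1(ii) and (4.1) give
$$
\tfrac d{dt}|\delta V|\leq(L-g)|\delta V|+CR|\delta z|+CR\,g\,|\delta u|.
$$
Consequently,
$$
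|\delta V_t|\leq CR\Big(\int_0^t|\delta z_s|\,ds+\int|\delta u_s|\,k_t(ds)\Big). \tag{4.3}
$$

Let $e(t)=\mathbb E[\int_0^t|\delta V_s|^2ds\mid\mathcal H]$. Since the equation for $z$ has Lipschitz coefficients, Doob's inequality and Gronwall's lemma yield
$$
\mathbb E\big[\sup_{s\leq t}|\delta z_s|^2\,\big|\,\mathcal H\big]\leq Ce(t).
$$
Let $b(t)$ be the double integral in (4.2), which is nondecreasing in $t$. Squaring (4.3) and integrating gives
$$
e(t)\leq CR^2\int_0^t\!\!\int_0^re(s)\,ds\,dr+CR^2b(t).
$$
By iteration, $e(t)\leq CR^2\cosh(CRt)\,b(t)$, which proves (4.2). ∎

The variable $\Lambda$ depends only on $(X_0,W)$ and has moments of all orders. We enlarge its constant so that $\Lambda\geq1\vee\|X\|_T$ for every response $X$. Let $C_0$ be the maximum of $\mathbb E\Lambda^2$ over the populations. If $(G,u,u')$ is independent of $(X_0,W,B)$, then (4.2) implies
$$
\mathbb E\|X-X'\|_t^2\leq C_0\,\mathbb E\int_0^t\!\!\int|u_s-u_s'|^2\,k_r(ds)\,dr. \tag{4.4}
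$$

### Well-posedness of the mean-field model

Set
$$
Q_{ij}=\frac{\mathbb EP_{ij}}{2\bar p},\qquad\lambda=4\bar p\,C_0 .
$$
The row sums of $Q$ are at most $1/2$. For laws on $C([0,T];[\underline y,1])$, define
$$
d(\nu,\nu')^2=\inf\ \sup_{t\leq T}\,e^{-\lambda t}\,\mathbb E|Y_t-Y'_t|^2,
$$
where the infimum runs over couplings $(Y,Y')$. The gluing lemma shows that $d$ is a metric. It is bounded by one.

**Proposition 4.3.** *System (2.5) has a unique solution. Moreover,*
$$
d(\Phi_i\nu,\Phi_i\nu')^2\leq\frac12\sum_jQ_{ij}\,d(\nu^j,\nu'^j)^2,\qquad \mathbb W_2^2(\Psi_i\nu,\Psi_i\nu')\leq C\sum_jQ_{ij}\,d(\nu^j,\nu'^j)^2. \tag{4.5}
$$
*The second inequality also holds for the norm $\|\cdot\|_T$.*

*Proof.* Take independent, nearly optimal couplings $(Y^j,Y'^j)$. Jensen's inequality gives $|u_s-u'_s|^2\leq\sum_jP_{ij}|Y^j_s-Y'^j_s|^2$. Condition on $(K_{i\cdot},J^i)$ in (4.4), and recall that $k_r$ is a subprobability on $[0,r]$. Up to an arbitrarily small error, we get
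$$
\mathbb E\|X-X'\|_t^2\leq\frac{C_0e^{\lambda t}}{\lambda}\sum_j\mathbb E[P_{ij}]\,d(\nu^j,\nu'^j)^2 .
$$
This proves (4.5).

Thus $\Phi$ contracts $\max_jd(\nu^j,\nu'^j)$ by a factor $1/2$, which gives uniqueness. By the second inequality, the Picard iterates are Cauchy in the complete Wasserstein metric associated with the supremum norm. This metric dominates $d$, so their limit is a fixed point. ∎

### Convergence

The *backward walk* is the Markov chain $(\omega_n)$ that moves from $i$ to $j$ with probability $Q_{ij}$ and is killed with the remaining probability. It follows synapses against the direction of transmission.

Let $m_{ij}$ be the probability that two independent backward walks, started at $i$ and $j$, visit a common neuron. In particular $m_{ii}=1$. Put
$$
f_i=\sum_{j\neq l}\mathbb E[P_{ij}P_{il}]\,m_{jl},\qquad \ell_i=\mathbb P_i(\omega\text{ visits some neuron twice})+\mathbb E_i\sum_{n\geq0}f_{\omega_n},
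$$
where the last sum stops when the walk is killed. The first term of $\ell_i$ measures feedback. The second measures the extent to which distinct inputs of one neuron have a common origin.

**Theorem 4.4.** *Assume Hypothesis 2.1, and let $(\mu^i)$ solve (2.5). There is a constant $C$, independent of $N$ and of the laws of $K$ and $J$, such that for every nonempty set $I$ of neurons,*
$$
\mathbb W_2^2\Big(\mathrm{Law}(X^i)_{i\in I},\ \bigotimes_{i\in I}\mu^i\Big)\leq C\Big(\sum_{i\in I}\ell_i+\sum_{i\neq j\in I}m_{ij}\Big). \tag{4.6}
$$
*For all $1$-Lipschitz functions $\varphi_i$ on $L^2(0,T)$,*
$$
\mathbb E\Big|\frac1{|I|}\sum_{i\in I}\Big(\varphi_i(X^i)-\int\varphi_i\,d\mu^i\Big)\Big|^2\leq\frac C{|I|}\sum_{i\in I}\ell_i+\frac C{|I|^2}\sum_{i,j\in I}m_{ij}. \tag{4.7}
$$
*With $\eta=\max_{i,j}\mathbb EP_{ij}$, the right-hand sides are at most $C|I|^2\eta$ and $C(\eta+1/|I|)$ respectively. If the law of each row of $K$ is invariant under permutations within populations, then $\eta\leq1/N_{\min}$.*

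The last statement applies whenever the $K_{ij}$ are independent with laws depending only on $(p(i),p(j))$. These laws may vary with $N$ in any way. For populations of comparable sizes, (4.7) then gives the rate of the central limit theorem.

*Proof.*

**Outline.** The usual coupling replaces the input by its mean, which fails as soon as a few synapses carry much of the weight. We keep the input random. Step 1 makes it independent of the noise of the receiving neuron. Steps 2 and 3 make its terms independent of one another.

For $A\subset\{1,\dots,N\}$, we define processes by downward induction on $|A|$. If $i\in A$, set $y^{i,A}\equiv1$. If $i\notin A$, let $X^{i,A}$ be the response of neuron $i$, with its own data $\xi_i$, when $y^{j,A\cup\{i\}}$ replaces $y^j$ in (2.3). Then $X^{i,A}$ is a function of $(\xi_k)_{k\notin A}$.

For a path $\omega=(\omega_0,\dots,\omega_n)$ and a matrix $M$, we write $|\omega|=n$ and $M(\omega)=\prod_{r<n}M_{\omega_r\omega_{r+1}}$.

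**Step 1. Removing feedback.** Let $\mathcal H$ be generated by all the data except the Brownian motions $B^j$. Put
$$
a_{i,A}(t)=\mathbb E\big[\sup_{s\leq t}|y^i_s-y_s^{i,A}|^2\,\big|\,\mathcal H\big]\leq1.
$$
For $i\notin A$, Proposition 4.2 and Jensen's inequality give
$$
a_{i,A}(t)\leq\mathbb E\big[\|X^i-X^{i,A}\|_t^2\,\big|\,\mathcal H\big]\leq\Lambda_i^2\int_0^t\sum_jP_{ij}\,a_{j,A\cup\{i\}}(r)\,dr .
$$
Iterate from $A=\emptyset$, and use the bound $1$ as soon as a neuron is repeated. This yields
$$
\mathbb E\big[\|X^i-X^{i,\emptyset}\|_T^2\,\big|\,\mathcal H\big]\leq\sum_\omega\frac{T^{|\omega|}}{|\omega|!}\,P(\omega)\prod_{r<|\omega|}\Lambda_{\omega_r}^2,
$$
where $\omega$ runs over the paths from $i$ that end at their first repetition. The rows and the variables $\Lambda$ in each term are independent. Its expectation is therefore at most $(2\bar pC_0T)^{|\omega|}Q(\omega)/|\omega|!\le CQ(\omega)$. Hence
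$$
\mathbb E\|X^i-X^{i,\emptyset}\|_T^2\leq C\ell_i. \tag{4.8}
$$

**Step 2. The influence of one neuron.** Take an independent copy $\xi'$ of the data. Enlarge $\mathcal H$ by including all of $\xi'$ except the $B'^j$. Put $P^+=P+P'$ and $\Lambda_j^+=\Lambda_j+\Lambda'_j$, and define
$$
D_{jk}(t)=\sum_{\omega}\Big(\frac{t^{|\omega|}}{|\omega|!}\Big)^{1/2}P^+(\omega)\prod_{r\leq|\omega|}\Lambda^+_{\omega_r},
$$
where $\omega$ runs over the self-avoiding paths from $j$ to $k$.

Fix a configuration in which each neuron $v$ uses either $\xi_v$ or $\xi_v'$, and switch the choice at $k$. Writing $\delta$ for the resulting differences, we claim that for $j\notin A$,
$$
\mathbb E\big[\|\delta X^{j,A}\|_t^2\,\big|\,\mathcal H\big]^{1/2}\leq D_{jk}(t). \tag{4.9}
$$
For $j=k$ this follows from $\|X\|_T\leq\Lambda$. For $j\neq k$, both configurations use the same data at $j$. Proposition 4.2 and Minkowski's inequality then bound the left-hand side by
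$$
\Lambda_j^+\sum_{l\notin A\cup\{j\}}P^+_{jl}\Big(\int_0^t\mathbb E\big[\|\delta X^{l,A\cup\{j\}}\|_r^2\,\big|\,\mathcal H\big]dr\Big)^{1/2}.
$$
Iterate, using Minkowski's inequality at each stage. Only self-avoiding paths occur, and only those reaching $k$ contribute. This proves (4.9).

Next we show that
$$
\sum_k\mathbb E[D_{jk}(T)D_{lk}(T)]\leq Cm_{jl}. \tag{4.10}
$$
The left-hand side is a sum over pairs of self-avoiding paths $\omega,\omega'$, starting at $j$ and $l$, with a common endpoint. Fix their lengths $n$ and $n'$. Each $\Lambda^+_v$ appears at most twice, and these variables are independent of one another and of $P^+$. They contribute a factor of at most $C^{n+n'+2}$.

Let $v$ be the first vertex of $\omega$ that lies on $\omega'$, and cut both paths at $v$. Let $a\leq n$ and $a'\leq n'$ be the lengths of the initial pieces. The row sums of $P^+$ are at most $2\bar p$. Summing over the final pieces therefore costs at most $(2\bar p)^{n+n'}$, for every realization.

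The initial pieces meet only at their endpoint, so they use distinct rows of $P^+$. By independence, the expectation of the product of their weights is $(4\bar p)^{a+a'}$ times the product of their $Q$-weights. For fixed $a$ and $a'$, these products sum to at most $m_{jl}$. The left-hand side of (4.10) is thus bounded by
$$
m_{jl}\sum_{n,n'\geq0}\frac{(n+1)(n'+1)\,C^{n+n'+2}}{\sqrt{n!\,n'!}},
$$
and this series converges.

**Step 3. The law of one neuron.** Fix $i\notin A$. Put $A'=A\cup\{i\}$ and $\nu^{A'}=(\mathrm{Law}\,y^{j,A'})_j$. Condition on $(K_{i\cdot},J^i)$, which does not affect the paths $y^{j,A'}$.

The measure $\kappa=\int_0^Tk_r\,dr$ has mass at most $T$. Apply Proposition 3.1 in $L^2(\kappa;\mathbb R^{\mathcal P})$, taking for $Y_j$ the path $P_{ij}y^{j,A'}$ placed in coordinate $p(j)$. By (4.9) and the conditional Cauchy–Schwarz inequality,
$$
\mathbb E\big[\sup_t|\Delta_ky_t^{j,A'}|\,\sup_t|\Delta'_ky_t^{l,A'}|\big]\leq\mathbb E[D_{jk}(T)D_{lk}(T)].
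$$
In view of (4.10), the input of $X^{i,A}$ can be coupled with an input built from independent paths with laws $\nu^{A'}$, at a mean square cost in $L^2(\kappa)$ of at most
$$
C\sum_{j\neq l}P_{ij}P_{il}\,m_{jl}.
$$
Choose optimal couplings of the two laws on continuous paths, measurably in $(K_{i\cdot},J^i)$. Realize them independently of $(X^i_0,W^i,B^i)$. The two responses then have laws $\mathrm{Law}\,X^{i,A}$ and $\Psi_i\nu^{A'}$, and (4.4) gives
$$
d(\mathrm{Law}\,y^{i,A},\Phi_i\nu^{A'})^2+\mathbb W_2^2(\mathrm{Law}\,X^{i,A},\Psi_i\nu^{A'})\leq Cf_i. \tag{4.11}
$$

Let $\nu$ solve (2.5), and put $e_{i,A}=d(\mathrm{Law}\,y^{i,A},\nu^i)^2\leq1$. The triangle inequality, (4.5) and (4.11) give, for $i\notin A$,
$$
e_{i,A}\leq Cf_i+\sum_jQ_{ij}\,e_{j,A\cup\{i\}}.
$$
Iterating until the first repetition shows that, for $A=\emptyset$, the right-hand side is at most $C\ell_i$. Using (4.5) and (4.11) once more, now for $\mathbb W_2$, we obtain
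$$
\mathbb W_2^2(\mathrm{Law}\,X^{i,\emptyset},\mu^i)\leq C\ell_i. \tag{4.12}
$$

**Step 4. Several neurons.** Apply Proposition 3.1 in the Hilbert sum indexed by $I$, placing $X^{i,\emptyset}$ in the $i$-th coordinate. By (4.9) and (4.10), the squared distance between the law of $(X^{i,\emptyset})_{i\in I}$ and the product of its marginals is at most $C\sum_{i\neq j\in I}m_{ij}$. Together with (4.8) and (4.12), this proves (4.6).

The Efron–Stein inequality, (4.9) and (4.10) give
$$
\operatorname{Var}\sum_{i\in I}\varphi_i(X^{i,\emptyset})\leq C\sum_k\mathbb E\Big(\sum_{i\in I}D_{ik}(T)\Big)^2\leq C\sum_{i,j\in I}m_{ij}.
$$
Estimate (4.8) controls the replacement of $X^i$ by $X^{i,\emptyset}$, and (4.12) controls the bias. This proves (4.7).

Finally, a backward walk survives $n$ steps with probability at most $2^{-n}$. At each step it moves to a specified neuron with probability at most $\eta/2$. Union bounds give $m_{jl}\leq3\eta$ for $j\neq l$, and a probability of repetition of at most $2\eta$. Hence $\ell_i\leq(2+6\bar p^2)\eta$. For exchangeable rows, the inequality $\sum_{p(j)=\gamma}P_{ij}\leq1$ gives $\mathbb EP_{ij}\leq1/N_{p(j)}$. ∎

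**Remark 4.5.** The conductance form of the synapse is essential. Take one population, with $F=-v$, $\sigma=0$, $\chi=0$, $V^i_0=0$, and $S$ an increasing sigmoid. Let $y^\circ$ be the rest value of $y$ at $v=0$, and let the $y_0^i$ be nondegenerate with mean $y^\circ$. Replace the synaptic term in (2.1) by the current $\sum_j(y^j-y^\circ)$.

All potentials are then equal. With $x=N^{-1}\sum_jy^j-y^\circ$, we have
$$
\dot V=-V+Nx,\qquad\dot x=a_r(S(V)-S(0))(1-y^\circ-x)-(a_rS(0)+a_d)x .
$$
Both variables keep the sign of $x_0$, and $|x_t|\geq|x_0|e^{-Ct}$. Since $x_0$ is of order $N^{-1/2}$, we get $|V_t|\to\infty$ in probability for every $t>0$. The average activity therefore converges in law to a fair mixture of two different curves, and chaos does not propagate.

## 5 The limit equations

We now let $N\to\infty$, and assume that the law of $(K_{i\cdot},J^i)$ depends only on $p(i)$ and $N$.

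### Synaptic profiles

Let $\pi^\gamma$ list the numbers $(P_{ij})_{p(j)=\gamma}$ in decreasing order, followed by zeros. It belongs to Kingman's simplex [12]
$$
\nabla=\Big\{\pi_1\geq\pi_2\geq\dots\geq0:\ \sum_n\pi_n\leq1\Big\},
$$
which is compact for coordinatewise convergence. Since $\pi_n\leq1/n$, this convergence implies convergence in $\ell^2$.

We call $(G,\pi)$ the *profile* of a neuron. A sequence of profiles $(G_N,\pi_N)$ is said to converge if $\pi_N\to\pi$ in $\nabla^{\mathcal P}$ and one of the following holds.

* **Finite regime.** Each $G_N^\gamma(t)\,dt$ converges weakly to a finite measure $M^\gamma$ on $[0,T]$. These measures have no atom at $0$, and no two of them share an atom.
* **Clamped regime.** For some $r_N\to\infty$, the functions $G_N/r_N$ converge uniformly to a function $\overline G$ with $\sum_\gamma\overline G^\gamma_t>0$ for almost every $t$.

Given laws $(\nu^\gamma)$, draw independent paths $Y^{\gamma,n}\sim\nu^\gamma$, independently of the profile and of $(X_0,W,B)$. The limit input is
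$$
u^\gamma_t=\sum_n\pi_n^\gamma\,Y_t^{\gamma,n}+\Big(1-\sum_n\pi^\gamma_n\Big)\mathbb EY^{\gamma,1}_t. \tag{5.1}
$$
The equation for $z$ is unchanged. The potential satisfies, for almost every $t$,
$$
V_t=Z_t+\int_0^tE_{s,t}\,F_\alpha(V_s,q_s)\,ds, \tag{5.2}
$$
where $E$ and $Z$ depend on the regime.

In the finite regime, put $E^\gamma_{s,t}=\exp(-\int_{(s,t]}u^\gamma\,dM^\gamma)$ and $E=\prod_\gamma E^\gamma$, and let
$$
Z_t=\sigma_\alpha W_t+V_0E_{0,t}+\sum_\gamma\int_{(0,t]}(\overline V^{\alpha\gamma}-\sigma_\alpha W_s)\prod_{\gamma'\neq\gamma}E^{\gamma'}_{s,t}\ d_sE^\gamma_{s,t}. \tag{5.3}
$$
When $M^\gamma=G^\gamma dt$, this is (2.4) after variation of constants. At an atom $t$ of $M^\gamma$, the difference $V-\overline V^{\alpha\gamma}$ is multiplied by $\exp(-u_t^\gamma M^\gamma\{t\})$. This is the jump rule of Marcus [17].

In the clamped regime, put $E=0$ and
$$
Z_t=\frac{\sum_\gamma\overline G_t^\gamma u_t^\gamma\,\overline V^{\alpha\gamma}}{\sum_\gamma\overline G^\gamma_tu^\gamma_t}. \tag{5.4}
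$$

We seek solutions satisfying the bounds (4.1). The *limit system* requires that, in each population $\alpha$, the component $y$ has law $\nu^\alpha$. We denote the law of $X$ by $\mu^\alpha$.

### Convergence and classification

**Theorem 5.1.** *Assume Hypothesis 2.1, that the law of $(K_{i\cdot},J^i)$ depends only on $p(i)$ and $N$, and that $\eta\to0$. Suppose that, for each population, the profiles can be realized on one probability space so that they converge almost surely. The regime may be random. Then the limit system has a unique solution $(\mu^\alpha)$. The joint law of $k$ distinct neurons from populations $\alpha_1,\dots,\alpha_k$ converges in $\mathbb W_2$ to $\mu^{\alpha_1}\otimes\dots\otimes\mu^{\alpha_k}$.*

*Proof.*

**Step 1. A fixed input.** Let $u$ be a continuous input such that $u$ and the profiles are jointly independent of $(X_0,W,B)$. Let $X_N$ be the response to $(G_N,u)$. It satisfies (5.2), with $E_N$ and $Z_N$ computed from $G_N\,dt$. We claim that almost surely $E_N\to E$ for almost every $s<t$, and $Z_N\to Z$ for almost every $t$.

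In the finite regime, fix a time $t$ that is not an atom. The monotone functions $s\mapsto E^\gamma_{N;s,t}$ converge at every continuity point of their limit, including $0$ and $t$. Their Stieltjes measures therefore converge weakly. By monotonicity, we also have $E^{\gamma'}_{N;s_N,t}\to E^{\gamma'}_{s,t}$ whenever $s_N\to s$ and $s$ is not an atom of $M^{\gamma'}$. For $\gamma'\neq\gamma$, the exceptional points are null for $d_sE^\gamma_{s,t}$. Hence the integrals in (5.3) converge.

In the clamped regime, fix $t>0$ with $\sum_\gamma\overline G_t^\gamma>0$. Then $E_{N;s,t}\to0$ for all $s<t$. The measures $G_N^\gamma(s)u_s^\gamma E_{N;s,t}\,ds$ concentrate at $t$, and their masses sum to $1-E_{N;0,t}$. By continuity, the limiting masses are proportional to $\overline G^\gamma_tu_t^\gamma$. This gives (5.4) and proves the claim.

Condition on everything except $B$. All the $X_N$ are bounded by $R$, and $F_\alpha$ is bounded and Lipschitz on that ball. Therefore
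$$
|V_N(t)-V_{N'}(t)|\leq|Z_N(t)-Z_{N'}(t)|+C_R\int_0^t|E_{N;s,t}-E_{N';s,t}|\,ds+C_R\int_0^t|X_N-X_{N'}|\,ds.
$$
The first two terms tend to zero in $L^2(0,T)$ by dominated convergence. The equation for $z$ and Gronwall's lemma show that the conditional expectation of $\|X_N-X_{N'}\|_T^2$ tends to zero. It is bounded by $4\Lambda^2$, so its expectation tends to zero too.

The limit solves (5.2) and the equation for $z$. The same Gronwall argument shows that it is the only solution satisfying (4.1).

**Step 2. The fixed points.** Let $\Phi_N,\Psi_N$ be the maps of Section 2.2, restricted to laws indexed by populations. Their inputs are given by (5.1) with $\pi_N$ in place of $\pi$, except in coordinates where the conductance vanishes. Let $\Phi,\Psi$ be the corresponding limit maps.

Let $\mathcal G$ be generated by the profiles. By (4.4), the responses to $G_N$ and two inputs $u,u'$ satisfy
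$$
\mathbb E\|X_N-X_N'\|_t^2\leq C_0\int_0^t\mathbb E\Big[\sup_{s\leq r}\mathbb E\big[|u_s-u'_s|^2\,\big|\,\mathcal G\big]\Big]dr. \tag{5.5}
$$
Step 1 extends this inequality to the limit responses. The proof of Proposition 4.3 then shows that $\Phi$, like each $\Phi_N$, contracts $\bar d=\max_\alpha d$ by a factor $1/2$ and has a unique fixed point $\nu$. The fixed point $\nu_N$ of $\Phi_N$ gives the solution of (2.5).

Build $u_N$ and $u$ from the same paths $Y^{\gamma,n}\sim\nu^\gamma$, using $\pi_N$ and $\pi$ respectively. Independence gives
$$
\sup_s\mathbb E\big[|u_N(s)-u(s)|^2\,\big|\,\mathcal G\big]\leq\sum_\gamma\|\pi_N^\gamma-\pi^\gamma\|_{\ell^2}^2\longrightarrow0 .
$$
By (5.5) and Step 1, $\Psi_N\nu\to\Psi\nu$ in the Wasserstein distance for $\|\cdot\|_T$. It follows that
$$
\bar d(\nu_N,\nu)\leq2\,\bar d(\Phi_N\nu,\Phi\nu)\longrightarrow0 .
$$
By (4.5), $\Psi_N\nu_N\to\Psi\nu$. Theorem 4.4 completes the proof. ∎

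For a row of $K$, let $r=\sum_jK_{ij}$, and let $s^\gamma$ be the fraction of this sum that comes from population $\gamma$. If $r=0$, choose any probability vector $s$. The triple $(r,s,\pi)$ belongs to the compact space
$$
\mathcal K=[0,\infty]\times\Big\{s\in[0,1]^{\mathcal P}:\sum_\gamma s^\gamma=1\Big\}\times\nabla^{\mathcal P}.
$$

**Corollary 5.2.** *Assume Hypothesis 2.1 and let $N_{\min}\to\infty$. Suppose that each row of $K$ is exchangeable within populations, with a law depending only on $p(i)$ and $N$. Suppose that $J^i$ is independent of $K$, that its law depends only on $p(i)$, and that its coordinates are positive for almost every time.*

*Then every subsequence has a further subsequence along which chaos propagates. The limit solves (5.1)–(5.4) for some laws of $(r,s,\pi)$ on $\mathcal K$, one for each population, with*
$$
M^\gamma(dt)=rs^\gamma J_t^\gamma\,dt\quad\text{if }r<\infty,\qquad\overline G^\gamma=s^\gamma J^\gamma\quad\text{if }r=\infty .
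$$
*Conversely, every such family of laws on $\mathcal K$ arises from a sequence of these networks.*

*Proof.* Theorem 4.4 gives $\eta\to0$. By compactness, the triples converge in law along a subsequence. Skorokhod's representation makes this convergence almost sure. Using the same independent process $J$ for every $N$, the profiles converge, and Theorem 5.1 applies.

For the converse, draw $(r,s,\pi)$ independently for each neuron. Put $r_N=(r\wedge N)+1/N$ and $s_N^\gamma=(s^\gamma+1/N)/(1+\bar p/N)$. Assign to population $\gamma$, in uniformly random order, the weights
$$
r_Ns_N^\gamma\Big(\pi^\gamma_n+\frac{1-\sum_{m\leq N_\gamma}\pi^\gamma_m}{N_\gamma}\Big),\qquad1\leq n\leq N_\gamma .
$$
The resulting triples converge to $(r,s,\pi)$. ∎

### Examples

In these examples we assume that $N_\gamma/N\to n_\gamma>0$.

**Weak uniform weights.** If $K_{ij}=1/N_{p(j)}$, then $\pi=0$ and $u^\gamma=\mathbb Ey^\gamma$. We recover the sign-preserving limit equation of [5].

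**Sparse or heavy-tailed weights.** Take independent Bernoulli weights with parameter $c/N$. Alternatively, take $N^{-1/a}$ times i.i.d. nonnegative variables whose tail is asymptotic to $x^{-a}$, with $0<a<1$. By the classical Poisson limit theorems, the ranked weights from population $\gamma$ and their sum converge jointly to the points $(x_n^\gamma)$ of a Poisson process and their sum. The limiting conductance is $J_t^\gamma\sum_nx^\gamma_nY^{\gamma,n}_t$. The neurons become independent, but their equation involves the whole path law of $y$.

**Strong weights.** Let $J\equiv1$. Let the $K_{ij}/\kappa_N$ be independent, with fixed laws of finite positive means $\overline K^{\alpha\gamma}$ depending only on the two populations. Suppose that $N\kappa_N\to\infty$, which includes $\kappa_N=N^{-1/2}$. The law of large numbers gives $r=\infty$ and $\pi=0$. The limiting potentials are deterministic, and the means $\bar y^\alpha=\mathbb Ey^\alpha$ solve
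$$
\frac{d\bar y^\alpha}{dt}=a_r^\alpha S_\alpha(V^\alpha)(1-\bar y^\alpha)-a^\alpha_d\,\bar y^\alpha,\qquad V^\alpha=\frac{\sum_\gamma n_\gamma\overline K^{\alpha\gamma}\bar y^\gamma\,\overline V^{\alpha\gamma}}{\sum_\gamma n_\gamma\overline K^{\alpha\gamma}\bar y^\gamma}.
$$
For these networks with nonnegative conductances, this establishes in $L^2(0,T)$ the balanced regime predicted in [16, 20], together with its dynamics.

**Fast fluctuations.** Keep $K_{ij}=1/N_{p(j)}$, and let the $J^{i\gamma}$ be independent solutions of
$$
dJ_t=\theta(\bar J-J_t)\,dt+\theta\varsigma\sqrt{J_t}\,d\beta_t .
$$
Here $\beta$ is a Brownian motion, $\bar J,\varsigma>0$, the initial law is fixed and integrable, and $\theta\to\infty$ with $N$ at any speed. The integral $A_t=\int_0^tJ_s\,ds$ is known to have an inverse Gaussian limit [1, 7]. We recall the argument.

By a time change, $\int_0^t\sqrt J\,d\beta=\tilde\beta(A_t)$ for a Brownian motion $\tilde\beta$. Put $H(a)=a-\varsigma\tilde\beta(a)$ and $\tau(x)=\inf\{a\ge 0:H(a)>x\}$. The equation becomes
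$$
H(A_t)=\bar Jt+(J_0-J_t)/\theta .
$$
Since $J\geq0$, we have $A_t\leq\tau(\bar Jt+J_0/\theta)$. We also have $A_t\geq\tau(x)$ for every $x<\bar Jt-J_t/\theta$. The expectation $\mathbb EJ_t$ is bounded uniformly in $\theta$, and $\tau$ is a subordinator whose law does not depend on $\theta$. Hence $A_t-\tau(\bar Jt)\to0$ in probability for each $t$.

The measures $J\,dt$ therefore converge in law to $d\tau(\bar Jt)$. Independent subordinators have no common jumps, so Theorem 5.1 applies after a Skorokhod representation.

The process $\tau(\bar Jt)$ has the same mean and covariance as $\bar Jt+\varsigma\sqrt{\bar J}\,\beta_t$, which is the integrated conductance of the white-noise model of [2, 5]. Nevertheless, the limit equation contains no Brownian conductance. Its synaptic term consists of jumps of the potential towards the reversal potentials.

## 6 Conclusion

Under Hypothesis 2.1, the error of the mean-field description on a bounded time interval is controlled by the relative sizes of the synapses alone. When the rows of the weight matrix are independent and exchangeable within populations, chaos propagates at a rate that does not depend on their laws. Weak, sparse, heavy-tailed and balanced networks then belong to one family of limit equations.

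The estimates measure the potential in $L^2(0,T)$, whereas [5] uses the supremum norm, and they are not uniform in time. The temporal fluctuations are shared by all the synapses from one population onto one neuron, as in [2, 5]. Allowing arbitrary fluctuations at each synapse remains open. Finally, strong reciprocal connections make $\ell_i$ of order one, and a description of such networks should retain the feedback that (2.5) discards.
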